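\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,enumerate}
\newtheorem{proposition}{\normalfont\scshape Proposition}
\newtheorem{Lemma}{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\TV}{\mathrm{TV}}
\allowdisplaybreaks

\begin{document}

\title{On the Near Independence of Hazard Rate Estimators under Arbitrary Left-Truncation and Right-Censoring}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Discrete-time cause-specific hazard estimators are known to be asymptotically normal and independent across ages when truncation is independent of the lifetime. We remove both the independence assumption and the passage to the limit. For every sample size, number of ages, and joint distribution of entry, exit and cause, the normal scores of the estimators differ from an independent Gaussian vector, in relative entropy, by at most twice the cumulative hazard accrued before the last entry age. This is sharp within a factor of four for every hazard sequence, and no R\'enyi divergence of higher order obeys such a bound. A second bound vanishes under quasi-independence and recovers the known limit theorem. We also treat exact comparisons of two risk bands.
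\end{abstract}

\section{Introduction}

An analyst who plots the monthly default rate of a securitized loan pool against loan age will usually treat the sampling errors at different ages as independent and normal. \citet{LPY}, henceforth LPY, justify this practice. Their Proposition~1 shows that the vector of cause-specific hazard (CSH) estimators has a normal limit with diagonal covariance, and they use it to test whether two risk bands have converged in credit risk. In that result the set of ages and the distribution are fixed, and the number of loans tends to infinity. The age at which a loan enters the trust must be independent of its lifetime and its cause of termination.

The last requirement is the hardest to defend. Loans enter a trust on the same date but at different ages. A shock in one calendar month, such as the Spring 2020 shutdown visible in the data of LPY, therefore reaches each loan at an age determined by its entry age. Entry and lifetime become dependent, and the martingale structure behind the diagonal covariance is lost. How much of the conclusion survives if nothing is assumed about entry or censoring?

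We show that the hazard rates alone limit the damage. Let $\lambda_x$ be the CSH rate at age $x$ among loans under observation, and let $m$ be the last age at which a loan can enter. Put the estimator at each of the $d$ ages on the standard normal scale through its binomial distribution function, and call the resulting vector $G$. For independent and identically distributed (i.i.d.) loans, we prove
\begin{equation}\label{eq:intro}
\KL\big(\mathcal L(G)\,\big\|\,N(0,\mathbf I_d)\big)\le\sum_{x<m}\log\frac{1+\lambda_x}{1-\lambda_x},
\end{equation}
where $\KL$ is relative entropy and $\mathcal L$ denotes distribution. The right side does not involve the sample size, the number of ages, the sizes of the risk sets, or the strength of the dependence.

There are two contributions. The first is \eqref{eq:intro}, with a companion bound that is zero in the model of LPY. Together they give a finite-sample normal approximation for the estimators themselves, of which Proposition~1 of LPY is a special case (Section~\ref{sec:results}). They also extend to the comparison of two risk bands (Section~\ref{sec:bands}). The second contribution is a lower bound that matches \eqref{eq:intro} within a factor of four for every hazard sequence. Hence, independence across ages is robust to arbitrary truncation exactly when the cumulative hazard before age $m$ is small (Section~\ref{sec:sharp}).

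The closest earlier work is LPY, which builds on \citet{LPY21,LPY23}. For continuous time, see \citet{ABGK} and \citet{HW}. It is classical that independence can be weakened to the quasi-independence of \citet{Tsai}, a condition that can be tested \citep[e.g.,][]{EW}. When it fails, the estimator still targets a partly conditional rate in the sense of \citet{PC}. It is then routinely asymptotically normal, but the martingale variance is in general no longer valid, as is known for non-Markov multistate models \citep{Niessl,Maltzahn}. Recent central limit theorems attain sharp rates in growing dimension \citep{AL,CCKK}. They compare a sum with the Gaussian vector having its true covariance, and so they do not address independence. We know of no earlier finite-sample bound like \eqref{eq:intro}.

Several of our tools are borrowed. The scores are the randomized quantile residuals of \citet{DS}. Their exact independence under quasi-independence is an instance of the transformation of \citet{Rosenblatt} and \citet{Brockwell}, and we do not claim that case as new. Our companion bound uses an expansion in elementary symmetric polynomials like that of \citet{HNW}. Generating a sample from lists drawn in advance is a device familiar from \citet{Billingsley}. The new step is a monotone inversion, running from the oldest age to the youngest, which takes the place of the martingale argument.

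\section{Data}\label{sec:data}

\subsection{Loan Records and Risk Sets}

Label the ages $1,\dots,d$. The record of an observed loan is a triple $(Y,T,\delta)$ with $1\le Y\le T\le d$. Here $Y$ is the entry age, $T$ is the last age observed, and $\delta\in\{0,1\}$ indicates that the loan ended at age $T$ from the cause of interest. In the notation of LPY, $T=\min(X,C)$ and $\delta=\one\{X\le C,\ Z_X=i\}$, and all probabilities are conditional on $Y\le X$. We observe $n$ i.i.d.\ records. \emph{Their common distribution is arbitrary.} Let $m\le d$ satisfy $\Pr(Y\le m)=1$.

Define
\[
R_x=\{Y\le x\le T\},\qquad E_x=\{T=x,\ \delta=1\},\qquad U_x=\Pr(R_x),\qquad \lambda_x=\frac{\Pr(E_x)}{U_x},
\]
with $0/0=0$ throughout. Let $N_x$ and $D_x$ count the records in $R_x$ and $E_x$. The estimator of LPY is $\hat\lambda_x=D_x/N_x$, and $\lambda_x$ is the ratio $f^{0i}_{*,\tau}(x)/U_\tau(x)$ at which their Proposition~1 is centered. It is the CSH rate of loans in the trust. Under dependent truncation it may differ from the rate among all loans originated, about which we make no claim.

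\subsection{Summary of Entry Dependence}

We call the ages $x<m$ the \emph{entry window}, and we summarize its hazards by
\[
L=\sum_{x<m}\lambda_x,\qquad \Pi=\prod_{x<m}(1-\lambda_x).
\]
Thus $\log(1/\Pi)$ is the cumulative hazard over the window, and it is close to $L$ when monthly rates are small. To measure dependence, let $\lambda_x(y)=\Pr(E_x\mid R_x,Y=y)$ and
\[
\eta_x^2=\frac{\mathrm{Var}\{\lambda_x(Y)\mid R_x\}}{\lambda_x(1-\lambda_x)}\in[0,1].
\]
We say that \emph{quasi-independence} holds if every $\eta_x$ is zero. It holds in the model of LPY, where $Y$ is independent of $(X,Z_X)$ before truncation and $C=Y+\tau$. There, $\lambda_x(y)$ equals the population CSH rate whenever it is defined.

\section{Credit Risk Convergence without Independence}\label{sec:main}

This section describes the results. The formal statements are in Appendix~\ref{app:statements}, and the proofs are in Internet Appendix~\ref{app:proofs}.

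\subsection{Relevant Statistical Results}\label{sec:results}

Write $b_{N,p}$ and $F_{N,p}$ for the binomial mass and distribution functions, and let $Q_p(v,N)=\min\{k:F_{N,p}(k)\ge v\}$ for $0<v<1$. Take i.i.d.\ uniform variables $\varepsilon_x$ on $(0,1)$, independent of the data, and set
\begin{equation}\label{eq:score}
V_x=F_{N_x,\lambda_x}(D_x-1)+\varepsilon_x\,b_{N_x,\lambda_x}(D_x),\qquad G_x=\Phi^{-1}(V_x),
\end{equation}
where $\Phi$ is the standard normal distribution function. The variable $V_x$ is the randomized $p$-value of the exact binomial test at age $x$. The estimator is recovered from it through the identity $\hat\lambda_x=Q_{\lambda_x}(V_x,N_x)/N_x$.

For a random vector $V$ in a unit cube, let $\KL(V)$ and $\TV(V)$ be its relative entropy and total variation distance from the uniform distribution. For \eqref{eq:score}, these are also the corresponding distances of $G$ from $N(0,\mathbf I_d)$. Our main result, Proposition~\ref{prop:main}, is
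\begin{equation}\label{eq:B}
\KL(V)\le B:=\min(B_1,B_2),\qquad
B_1=\sum_{x<m}\log\frac{1+\lambda_x}{1-\lambda_x},\qquad
B_2=\sum_{x\le d}\log\frac1{1-\eta_x^2}.
\end{equation}
Note that $B_1\le2\log(1/\Pi)$.

The bound $B_2$ comes from conditioning on the past. That approach cannot give $B_1$, because the entry ages may determine exactly which loans default. We instead work backward. The number of loans at risk at age $x$ that do not default then is an increasing function of the later defaults and of the remaining loans. Together with $V_x$, this number confines $D_x$ to a short interval. The resulting recursion is monotone, so at most one of its solutions accounts for exactly $n$ loans. The relative entropy is then at most the cost of choosing one point from each interval.

Proposition~\ref{prop:wald} transfers \eqref{eq:B} to the unrandomized estimators. Their distance from the diagonal normal limit of LPY, over all rectangles, is at most $\sqrt{B/2}$ plus a sampling error that depends only logarithmically on $d$.

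Default and prepayment can also be treated jointly. Split each month in two, replace $Y$ by $2Y-1$, and replace $T$ by $2T-1$ for a default and by $2T$ otherwise. Let $\delta$ indicate termination from either cause. The two hazards in month $x$ are then $\lambda^{01}_x$ and $\lambda^{02}_x/(1-\lambda^{01}_x)$, where $\lambda^{0i}_x$ is the CSH rate of cause $i$. So \eqref{eq:B} covers all $2d$ scores, with $\Pi=\prod_{x<m}(1-\lambda^{01}_x-\lambda^{02}_x)$.

\subsection{Comparing Two Risk Bands}\label{sec:bands}

Credit risk convergence is the hypothesis that two bands, $a$ and $b$, share an unknown hazard $\lambda_x$ on a set of ages $\mathcal A$. Suppose the bands are sampled independently, with sizes $n_a$ and $n_b$, and put $D_x^+=D_x^a+D_x^b$. Under the hypothesis, $D_x^a$ is hypergeometric given $(N_x^a,N_x^b,D_x^+)$, as in \citet{Mantel}. Define $\tilde V_x$ as in \eqref{eq:score}, using $D_x^a$ and this hypergeometric distribution. It is the randomized $p$-value of Fisher's exact test, and it involves no unknown parameter.

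Proposition~\ref{prop:two} bounds the joint relative entropy of these $p$-values by four times the cumulative hazard over $\mathcal A$. The two bands may have different, and arbitrarily dependent, entry and censoring. If every tested age is at least $m$, the $p$-values are exactly independent.

\subsection{Worst-Case Sensitivity Analysis}\label{sec:sharp}

Fix any hazards on the entry window and let everything else vary. By Proposition~\ref{prop:sharp}, the supremum of $\KL(V)$ lies between $\frac12\log(1/\Pi)$ and $2\log(1/\Pi)$, and the supremum of $\TV(V)$ is of order $\min(1,\sqrt L)$. The lower bounds come from one long-lived cohort that belongs to every risk set, joined at each age by new entrants that leave at once. The same example shows that relative entropy cannot be replaced by any R\'enyi divergence of order greater than one.

Proposition~\ref{prop:sharp} also contains a converse to the result of LPY. When all hazards lie in $(0,1)$, the limiting covariance is diagonal only under quasi-independence.

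\section{Practical Implications}

Any test designed for independent $p$-values can be protected against dependent truncation. Let
\[
\kl(q,p)=q\log\frac qp+(1-q)\log\frac{1-q}{1-p}.
\]
If a rejection region has size $\theta_0$ under independence, then by data processing its true size $\theta'$ satisfies $\kl(\theta',\theta_0)\le B$. The test therefore has level $\theta$, at every sample size, whenever $\theta_0\le\theta$ and $\kl(\theta,\theta_0)\ge B$. The same reasoning applies to the bound of Proposition~\ref{prop:two}.

LPY retain only loans younger than 18 months at entry. As an illustration, take a window of 17 ages with monthly default hazards of at most $0.3\%$. Then $B_1\le0.103$, and any test of a hazard curve based on \eqref{eq:score} with nominal level $0.25\%$ has true level at most $5\%$. This holds however few defaults are observed. At hazards of $1.5\%$, $B_1$ is about $0.51$ and the correction is severe. For such bands, information about $\eta_x$ and the bound $B_2$ will be more useful.

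Calendar shocks are covered as well. If loans are i.i.d.\ given the path of the economy, all results apply conditionally on that path, with $\lambda_x$ the hazard along it.

\section{Conclusion}

The normality and independence of CSH estimators hold in a finite-sample form without any assumption on truncation or censoring. The worst-case error is determined, up to a constant factor, by the cumulative hazard over the entry window. We have not found the best constant in finite samples, which lies between $1/2$ and $2$. We also do not know whether the sum in the two-band bound can be restricted to the entry window.

\appendix

\begin{center}{\Large\bf Appendix}\end{center}

\section{Finite-Sample Properties}\label{app:statements}

The setting is that of Section~\ref{sec:data}. A bound with a zero denominator is read as $+\infty$.

\begin{proposition}[\textit{Near Independence under Arbitrary Truncation}]\label{prop:main}
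For all $n,d\ge1$ and every distribution of $(Y,T,\delta)$,
\begin{enumerate}[(i)]
\item each $G_x$ is standard normal and independent of $N_x$, and $D_x=Q_{\lambda_x}(V_x,N_x)$ almost surely;
\item
\[
\KL\big(\mathcal L(G)\,\big\|\,N(0,\mathbf I_d)\big)\le
B=\min\bigg\{\sum_{x<m}\log\frac{1+\lambda_x}{1-\lambda_x},\ \sum_{x\le d}\log\frac1{1-\eta_x^2}\bigg\}.
\]
\end{enumerate}
In particular, $G$ is within $\sqrt{B/2}$ of $N(0,\mathbf I_d)$ in total variation.
\end{proposition}

\begin{proposition}[\textit{Normal Approximation of the Estimators}]\label{prop:wald}
Over the ages with $0<\lambda_x<1$, define
\[
\sigma_x^2=\frac{\lambda_x(1-\lambda_x)}{U_x},\qquad
W_x=\frac{\sqrt n(\hat\lambda_x-\lambda_x)}{\sigma_x},\qquad
\nu=\min_x nU_x\lambda_x(1-\lambda_x),
\]
and let $\gamma$ be the standard Gaussian measure on these coordinates. There is an absolute constant $c_0$ such that, whenever $\nu\ge1$,
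\[
\sup_{A}|\Pr(W\in A)-\gamma(A)|\le\sqrt{B/2}+c_0\,\frac{\log(2d\nu)\sqrt{\log(2d)}}{\sqrt\nu},
\]
where $A$ ranges over products of intervals.
\end{proposition}

In the model of LPY we have $B=0$, and $\sigma_x^2$ is the diagonal entry of their covariance matrix. At an age with $\lambda_x\in\{0,1\}$, the estimator equals $\lambda_x$ once $N_x>0$. Letting $n\to\infty$ therefore gives their Proposition~1.

\begin{proposition}[\textit{Two Risk Bands}]\label{prop:two}
In the setting of Section~\ref{sec:bands}, suppose $\lambda_x^a=\lambda_x^b=\lambda_x$ for $x\in\mathcal A$. Then each $\tilde V_x$, $x\in\mathcal A$, is uniform, and
\[
\KL\big((\tilde V_x)_{x\in\mathcal A}\big)\le
\min\bigg\{\sum_{x\in\mathcal A}\log\frac{1+\lambda_x}{(1-\lambda_x)^3},\
\sum_{x\in\mathcal A}\log\frac1{(1-\eta_{a,x}^2)(1-\eta_{b,x}^2)}\bigg\}.
\]
The left side is zero if no loan of either band can enter after age $\min\mathcal A$.
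\end{proposition}

\begin{proposition}[\textit{Converse and Sharpness}]\label{prop:sharp}
\leavevmode
\begin{enumerate}[(i)]
\item Fix a distribution with $0<\lambda_x<1$ for all $x$. As $n\to\infty$, both $W$ and $G$ converge in distribution to $N(0,\Gamma)$ for a correlation matrix $\Gamma$ with $\det\Gamma\ge\Pi$. Moreover, $\Gamma=\mathbf I_d$ if and only if quasi-independence holds.
\item Fix $m\ge2$ and $\lambda_1,\dots,\lambda_{m-1}\in(0,1)$. Taking suprema over $n$, $d$, and all distributions with these hazards and $Y\le m$,
\begin{gather*}
\tfrac12\log(1/\Pi)\le\sup\KL(V)\le2\log(1/\Pi),\\
\tfrac14\min(1,\sqrt L)\le\sup\TV(V)\le\min(1,\sqrt{2L}).
\end{gather*}
\item Fix $L>0$ and $\alpha>1$, and let $g$ be the density of $V$. The supremum of $\int g^\alpha$ over $n$, $m$, $d$, and all distributions with this value of $L$ is infinite.
\end{enumerate}
\end{proposition}

\begin{proof}
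All four propositions are proved in Internet Appendix~\ref{app:proofs}.
\end{proof}

{\small
\begin{thebibliography}{99}
\bibitem[Alfers and Dinges(1984)]{AD} Alfers, D., and H. Dinges, 1984, A normal approximation for beta and gamma tail probabilities, \emph{Z. Wahrsch. Verw. Gebiete} 65, 399--420.
\bibitem[Andersen et al.(1993)]{ABGK} Andersen, P. K., \O. Borgan, R. D. Gill, and N. Keiding, 1993, \emph{Statistical Models Based on Counting Processes} (Springer).
\bibitem[Aronow and Lopatto(2026)]{AL} Aronow, P. M., and P. Lopatto, 2026, Optimal central limit theorem for bounded random variables in high dimensions, arXiv:2609.07067.
\bibitem[Billingsley(1961)]{Billingsley} Billingsley, P., 1961, Statistical methods in Markov chains, \emph{Ann. Math. Statist.} 32, 12--40.
\bibitem[Brockwell(2007)]{Brockwell} Brockwell, A. E., 2007, Universal residuals: A multivariate transformation, \emph{Statist. Probab. Lett.} 77, 1473--1478.
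\bibitem[Cambanis et al.(1976)]{CSS} Cambanis, S., G. Simons, and W. Stout, 1976, Inequalities for $Ek(X,Y)$ when the marginals are fixed, \emph{Z. Wahrsch. Verw. Gebiete} 36, 285--294.
\bibitem[Chernozhukov et al.(2017)]{CCK} Chernozhukov, V., D. Chetverikov, and K. Kato, 2017, Central limit theorems and bootstrap in high dimensions, \emph{Ann. Probab.} 45, 2309--2352.
\bibitem[Chernozhukov et al.(2026)]{CCKK} Chernozhukov, V., D. Chetverikov, K. Kato, and Y. Koike, 2026, Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions, arXiv:2611.21474.
\bibitem[Dunn and Smyth(1996)]{DS} Dunn, P. K., and G. K. Smyth, 1996, Randomized quantile residuals, \emph{J. Comput. Graph. Statist.} 5, 236--244.
\bibitem[Emura and Wang(2010)]{EW} Emura, T., and W. Wang, 2010, Testing quasi-independence for truncation data, \emph{J. Multivariate Anal.} 101, 223--239.
\bibitem[Han and Niles-Weed(2024)]{HNW} Han, Y., and J. Niles-Weed, 2024, Approximate independence of permutation mixtures, arXiv:2408.09341.
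\bibitem[Huang and Wang(1995)]{HW} Huang, Y., and M.-C. Wang, 1995, Estimating the occurrence rate for prevalent survival data in competing risks models, \emph{J. Amer. Statist. Assoc.} 90, 1406--1415.
\bibitem[Lautier et al.(2021)]{LPY21} Lautier, J. P., V. Pozdnyakov, and J. Yan, 2021, Estimating a distribution function for discrete data subject to random truncation with an application to structured finance, arXiv:2108.04854.
\bibitem[Lautier, Pozdnyakov, and Yan(2022)]{LPY} Lautier, J. P., V. Pozdnyakov, and J. Yan, 2022, On the convergence of credit risk in current consumer automobile loans, arXiv:2211.09176.
\bibitem[Lautier et al.(2023)]{LPY23} Lautier, J. P., V. Pozdnyakov, and J. Yan, 2023, Pricing time-to-event contingent cash flows: A discrete-time survival analysis approach, \emph{Insurance Math. Econom.}; arXiv:2201.04981.
\bibitem[Maltzahn et al.(2020)]{Maltzahn} Maltzahn, N., et al., 2020, A hybrid landmark Aalen--Johansen estimator for transition probabilities in partially non-Markov multi-state models, arXiv:2007.00974.
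\bibitem[Mantel(1966)]{Mantel} Mantel, N., 1966, Evaluation of survival data and two new rank order statistics arising in its consideration, \emph{Cancer Chemother. Rep.} 50, 163--170.
\bibitem[Nie{\ss}l et al.(2020)]{Niessl} Nie{\ss}l, A., et al., 2020, Estimating state occupation and transition probabilities in non-Markov multi-state models subject to both random left-truncation and right-censoring, arXiv:2004.06514.
\bibitem[Pepe and Cai(1993)]{PC} Pepe, M. S., and J. Cai, 1993, Some graphical displays and marginal regression analyses for recurrent failure times and time dependent covariates, \emph{J. Amer. Statist. Assoc.} 88, 811--820.
\bibitem[Rosenblatt(1952)]{Rosenblatt} Rosenblatt, M., 1952, Remarks on a multivariate transformation, \emph{Ann. Math. Statist.} 23, 470--472.
\bibitem[Tsai(1990)]{Tsai} Tsai, W.-Y., 1990, Testing the assumption of independence of truncation time and failure time, \emph{Biometrika} 77, 169--177.
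\bibitem[Zubkov and Serov(2013)]{ZS} Zubkov, A. M., and A. A. Serov, 2013, A complete proof of universal inequalities for the distribution function of the binomial law, \emph{Theory Probab. Appl.} 57, 539--544; arXiv:1207.3838.
\end{thebibliography}
}

\begin{center}{\Large\bf Internet Appendix}\end{center}

\section{Proofs: Section~\ref{sec:main}}\label{app:proofs}

We write $H$ for Shannon entropy and $I$ for mutual information. The symbol $\KL(V\mid\Omega)$ denotes the expected relative entropy of the conditional distribution of $V$ given $\Omega$, with respect to the uniform distribution. By convexity, it does not decrease when more is conditioned on. For an integer vector $k$, let $|k|=\sum_xk_x$.

\subsection{Three Lemmas}

The first lemma is a case of the optimality of the quantile coupling for convex costs \citep{CSS}.

\begin{Lemma}[\textit{Quantile Coupling}]\label{lem:quant}
Let $M,M'$ be bounded integer-valued variables with $0\le M'-M\le j$ for an integer $j\ge1$, and let $q,q'$ be their quantile functions. Then $0\le q'-q\le j$, and the set $\{v:q'(v)-q(v)=j\}$ has length at most $\Pr(M'-M=j)$.
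\end{Lemma}

\begin{proof}
The first claim follows from stochastic ordering. The set in question is therefore the union over integers $k$ of
\[
\{q\le k,\ q'\ge k+j\}=\{v:\Pr(M'<k+j)<v\le\Pr(M\le k)\}.
\]
The length of this set is at most $\Pr(M\le k,\ M'\ge k+j)=\Pr(M=k,\ M'=k+j)$. Sum over $k$.
\end{proof}

Adding $j$ trials to a binomial variable gives two consequences. First, both $Q_p(v,N)$ and $N-Q_p(v,N)$ are nondecreasing in $N$. Second, for uniform $V$,
\begin{equation}\label{eq:run}
\Pr\{Q_p(V,N+j)-Q_p(V,N)=j\}\le p^j .
\end{equation}

\begin{Lemma}[\textit{Heterogeneous Trials}]\label{lem:het}
Let $\pi_1,\dots,\pi_N$ be i.i.d.\ in $[0,1]$, with mean $p\in(0,1)$ and variance $\eta^2p(1-p)$. Given $\pi$, let $M$ be a sum of independent Bernoulli$(\pi_j)$ variables. Then
\[
I(M;\pi)=\E\,\KL\big(\mathcal L(M\mid\pi)\,\|\,b_{N,p}\big)\le-\log(1-\eta^2).
\]
\end{Lemma}

\begin{proof}
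The equality holds because $M$ is binomial$(N,p)$. Let $w_1,\dots,w_N$ be i.i.d.\ Bernoulli$(p)$ under $\E_0$, and put
\[
\chi_j=\frac{w_j-p}{\sqrt{p(1-p)}},\qquad a_j=\frac{\pi_j-p}{\sqrt{p(1-p)}}.
\]
Given $\pi$, the likelihood ratio of the vector of trials is $\prod_j(1+a_j\chi_j)$. The likelihood ratio of their sum is the average of this product over permutations of $w$, namely
\[
\rho=\sum_{r=0}^N\binom Nr^{-1}e_r(a)e_r(\chi),
\]
where $e_r$ is the $r$th elementary symmetric polynomial. Independence and centering give $\E_0e_r(\chi)e_s(\chi)=\binom Nr\one\{r=s\}$ and $\E e_r(a)^2=\binom Nr\eta^{2r}$. Hence $\E\E_0\rho^2=\sum_{r=0}^N\eta^{2r}$. Two applications of Jensen's inequality give $\E\E_0\rho\log\rho\le\log\E\E_0\rho^2$.
\end{proof}

The third lemma is the central step.

\begin{Lemma}[\textit{Monotone Inversion}]\label{lem:inv}
Let $K$ take finitely many values in $\mathbb Z^r$, let $\Omega$ be a random element, and put $\mathcal K_\omega=\{k:\Pr(K=k\mid\Omega=\omega)>0\}$. For $x\le r$, $v\in(0,1)$ and $k\in\mathcal K_\omega$, let $J_x(v;\omega,k)$ be a nonempty finite interval of integers, depending measurably on its arguments. Assume the following.
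\begin{enumerate}[(a)]
\item If $k,k'\in\mathcal K_\omega$, $|k|\ge|k'|$, and $k_y\le k'_y$ for all $y>x$, then each endpoint of $J_x(v;\omega,k)$ is at most the corresponding endpoint of $J_x(v;\omega,k')$.
\item Given $(\Omega,K)$, the variables $V_1,\dots,V_r$ are independent, and $V_x$ is uniform on the set $\{v:K_x\in J_x(v;\Omega,K)\}$, which has length $\beta_x>0$.
\end{enumerate}
Then, with $\ell_x=\#J_x(V_x;\Omega,K)$,
\[
\KL(V\mid\Omega)\le\sum_{x\le r}\E\log\ell_x+\sum_{x\le r}\E\log(1/\beta_x)-H(K\mid\Omega).
\]
\end{Lemma}

\begin{proof}
For $J=\{a,\dots,b\}$ and $z\in(0,1)$, define
\[
\kappa(z,J)=\lfloor(1-z)a+z(b+1)\rfloor .
\]
This is nondecreasing in $a$ and in $b$. It takes each value of $J$ on a set of $z$ of length $1/\#J$.

Given $(\Omega,K,V)$, draw $\zeta_1,\dots,\zeta_r$ independently, with $\zeta_x$ uniform on the set $\{z:\kappa(z,J_x(V_x;\Omega,K))=K_x\}$. Given $\Omega=\omega$ and $K=k$, the pair $(V,\zeta)$ then has density $\prod_x\{\#J_x(v_x;\omega,k)/\beta_x\}$ at the points $(v,z)$ that satisfy
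\begin{equation}\label{eq:fixed}
k_x=\kappa\big(z_x,J_x(v_x;\omega,k)\big),\qquad x=1,\dots,r,
\end{equation}
and density zero elsewhere.

For fixed $(\omega,v,z)$, at most one $k\in\mathcal K_\omega$ solves \eqref{eq:fixed}. To see this, let $k$ and $k'$ be solutions, labeled so that $|k|\ge|k'|$. By (a) and the monotonicity of $\kappa$, induction on $x=r,r-1,\dots,1$ gives $k_x\le k_x'$ for every $x$. Together with $|k|\ge|k'|$, this forces $k=k'$.

The density of $(V,\zeta)$ given $\Omega$ is thus a mixture of densities with disjoint supports. At the realized point it equals
\[
\Pr(K=k\mid\Omega)\big|_{k=K}\ \prod_x\frac{\ell_x}{\beta_x}.
\]
Taking the expected logarithm shows that $\KL((V,\zeta)\mid\Omega)$ equals the asserted bound. Discarding $\zeta$ cannot increase relative entropy.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:main}}

The events $E_1,\dots,E_{x-1},R_x$ are disjoint, and $E_x\subset R_x$. Since the records are i.i.d., $D_x$ is binomial$(N_x,\lambda_x)$ given $(D_1,\dots,D_{x-1},N_x)$. Given $N_x$ and $D_x$, the variable $V_x$ is uniform on $\{v:Q_{\lambda_x}(v,N_x)=D_x\}$, an interval of length $b_{N_x,\lambda_x}(D_x)$. So $V_x$ is uniform given $N_x$, which proves (i). We also obtain, for every $r\le d$,
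\begin{equation}\label{eq:entropy}
H(D_1,\dots,D_r)\ge\sum_{x\le r}H(D_x\mid D_1,\dots,D_{x-1},N_x)=\sum_{x\le r}H(D_x\mid N_x).
\end{equation}

\medskip\noindent\emph{The bound $B_2$.}
Let $\mathcal F_x$ be generated by all entry ages, the identities and records of the loans with $T<x$, and $\varepsilon_1,\dots,\varepsilon_{x-1}$. Then $V_1,\dots,V_{x-1}$ and $N_x$ are $\mathcal F_x$-measurable. The chain rule gives
\begin{equation}\label{eq:forward}
\KL(V)\le\sum_x\KL(V_x\mid\mathcal F_x)=\sum_x\E\,\KL\big(\mathcal L(D_x\mid\mathcal F_x)\,\|\,b_{N_x,\lambda_x}\big).
\end{equation}
The equality holds because the conditional density of $V_x$ on the $k$th quantile interval is $\Pr(D_x=k\mid\mathcal F_x)/b_{N_x,\lambda_x}(k)$. Terms with $\lambda_x\in\{0,1\}$ vanish.

Given $\mathcal F_x$, the count $D_x$ is a sum of independent Bernoulli$(\lambda_x(Y_j))$ variables over the loans $j$ at risk. Given only which loans are at risk, their entry ages are i.i.d.\ with the distribution of $Y$ given $R_x$. Lemma~\ref{lem:het} therefore bounds the $x$th term of \eqref{eq:forward} by $-\log(1-\eta_x^2)$.

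\medskip\noindent\emph{The bound $B_1$.}
We may assume $\lambda_x<1$ for $x<m$. If $m=1$, then $B_2=0$ and we are done, so let $m\ge2$.

\smallskip\noindent\emph{Step 1: a monotone construction of the sample.}
Classify loans by the cell $c=(T,\delta)$, and order the cells as
\[
(1,1),\dots,(m-1,1);\quad (1,0),\dots,(m-1,0);\quad (m,1),(m,0),\dots,(d,1),(d,0).
\]
The cell counts $M_c$ are multinomial. Draw the first $m-1$ of them, $K=(D_1,\dots,D_{m-1})$, from their joint distribution. Generate the others in order by
\[
M_c=Q_{q_c}(u_c,n_c).
\]
Here the $u_c$ are i.i.d.\ uniform, $n_c$ is the number of loans not yet allocated, and $q_c$ is the probability of cell $c$ given that the cell is $c$ or a later one.

For every cell $c$, draw an i.i.d.\ list $Y_{c,1},\dots,Y_{c,n}$ from the distribution of $Y$ given that cell (arbitrarily, if the cell has probability zero). The loans in cell $c$ receive the first $M_c$ entry ages of its list. We take $K$, the $u_c$, and the lists to be independent. Up to the order of the loans, this produces a sample with the correct distribution. Let $\Omega$ consist of the $u_c$ and the lists.

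Consider $c=(x,1)$ with $x\ge m$. The event ``$c$ or later'' is $\{T\ge x\}$, which equals $R_x$ because $Y\le m$. Hence $q_c=\lambda_x$ and $n_c=N_x$. Given $K$, prescribing the other counts restricts each $u_c$ to its own quantile interval. So, given the sample, the $u_c$ are independent and uniform on those intervals. We may therefore take $V_x=u_{(x,1)}$ for $x\ge m$, and define $V_x$ for $x<m$ by \eqref{eq:score} with fresh $\varepsilon_x$.

Thus $(V_m,\dots,V_d)$ is uniform and is a function of $\Omega$. By the chain rule,
\begin{equation}\label{eq:early}
\KL(V)\le\KL\big((V_1,\dots,V_{m-1})\mid\Omega\big).
\end{equation}

Now fix $\Omega$. Since $Q_p(v,N)$ and $N-Q_p(v,N)$ are nondecreasing in $N$, induction along the cells shows that each count after the first $m-1$ is a nondecreasing function of $n-|K|$. For $x<m$, put
\[
S_x=N_x-D_x=\sum_{c}\ \sum_{l\le M_c}\one\{Y_{c,l}\le x\},
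\]
where $c$ runs over $(x,0)$ and all cells with $T>x$. It follows that $S_x=S_x(\Omega,K)$ is a nondecreasing function of $K_{x+1},\dots,K_{m-1}$ and $n-|K|$.

\smallskip\noindent\emph{Step 2: inversion.}
Fix $p<1$ and $v\in(0,1)$. As $N=0,1,\dots$, the points $(N-Q_p(v,N),\,Q_p(v,N))$ trace a lattice path from the origin with unit steps to the right or upward. Its first coordinate tends to infinity, because $Q_p(v,N)/N\to p$. The set of heights of the path in column $s\ge0$ is
\[
J_p(v,s)=\{l\ge0:Q_p(v,s+l)=l\}.
\]
This is a nonempty finite interval, and its endpoints are nondecreasing in $s$.

Set $J_x(v;\omega,k)=J_{\lambda_x}(v,S_x(\omega,k))$. Condition (a) of Lemma~\ref{lem:inv} holds by Step~1. Also, $K_x\in J_x(v;\Omega,K)$ if and only if $Q_{\lambda_x}(v,N_x)=D_x$. So condition (b) holds with $\beta_x=b_{N_x,\lambda_x}(D_x)$, and $\E\log(1/\beta_x)=H(D_x\mid N_x)$. Since $K$ is independent of $\Omega$, we have $H(K\mid\Omega)=H(K)$. Lemma~\ref{lem:inv}, \eqref{eq:entropy} and \eqref{eq:early} now give
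\begin{equation}\label{eq:ell}
\KL(V)\le\sum_{x<m}\E\log\ell_x .
\end{equation}

\smallskip\noindent\emph{Step 3: the lengths of the intervals.}
By definition, $\ell_x$ is the number of $N\ge0$ for which
\[
Q_{\lambda_x}(V_x,N)-Q_{\lambda_x}(V_x,N_x)=N-N_x .
\]
Given $N_x$, the variable $V_x$ is uniform. By \eqref{eq:run}, each $N$ at distance $j\ge1$ from $N_x$ is counted with conditional probability at most $\lambda_x^j$. Therefore
\[
\E\ell_x\le1+2\sum_{j\ge1}\lambda_x^j=\frac{1+\lambda_x}{1-\lambda_x}.
\]
Jensen's inequality and \eqref{eq:ell} yield $\KL(V)\le B_1$. The total variation bound follows from Pinsker's inequality. \qed

\subsection{Proof of Proposition~\ref{prop:wald}}

We use two published inequalities. The first is due to \citet{ZS}, following \citet{AD}. For $0<p<1$ and integers $0<k<N$,
\begin{equation}\label{eq:ZS}
F_{N,p}(k-1)\le\Phi(r(k))\le F_{N,p}(k),\qquad r(k)=\mathrm{sgn}(k-Np)\sqrt{2N\,\kl(k/N,p)}.
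\end{equation}
The second is Nazarov's inequality \citep[Lemma A.1]{CCK}. It implies that moving all faces of a rectangle in at most $d$ dimensions outward, or inward, by $a>0$ changes its standard Gaussian measure by at most an absolute constant times $a\sqrt{\log(2d)}$.

Put $t^2=6\log(2d\nu)$, so that $t\ge1$. We may assume $t^2\le\nu/50$, since otherwise the claim is trivial for large $c_0$. By Proposition~\ref{prop:main}(i) and the Chernoff bound for $N_x$, the event
\[
|G_x|\le t\quad\text{and}\quad\Big|\frac{N_x}{nU_x}-1\Big|\le\frac t{\sqrt\nu}\qquad\text{at all the ages considered}
\]
fails with probability at most $4de^{-t^2/3}\le1/\nu$. Work on this event and fix $x$. Write $N=N_x$, $p=\lambda_x$, $s^2=Np(1-p)$ and $w(k)=(k-Np)/s$. Then $s^2\ge\nu/2\ge25t^2$.

Suppose $|w(k)|\le2t$. Then $|k-Np|\le2s^2/5$, so $0<k<N$. By Taylor's theorem, for some $q$ between $p$ and $k/N$,
\[
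r(k)=w(k)\Big\{\frac{q(1-q)}{p(1-p)}\Big\}^{-1/2},\qquad
\Big|\frac{q(1-q)}{p(1-p)}-1\Big|\le\frac{|w(k)|}s\le\frac25 .
\]
Since $|(1+u)^{-1/2}-1|\le|u|$ for $|u|\le1/2$, we obtain $|r(k)-w(k)|\le4t^2/s$.

The values of $w$ are spaced $1/s$ apart, so there are integers $k_-$ and $k_+$ with
\[
4t^2/s<\pm\{w(k_\pm)-G_x\}\le5t^2/s .
\]
Both satisfy $|w(k_\pm)|\le2t$, and so $r(k_-)<G_x<r(k_+)$. By \eqref{eq:ZS}, $F_{N,p}(k_--1)<V_x<F_{N,p}(k_+)$. This gives $k_-\le D_x\le k_+$, and thus $|w(D_x)-G_x|\le5t^2/s$.

Next, $W_x=w(D_x)\sqrt{nU_x/N_x}$, so $|W_x-w(D_x)|\le2t^2/\sqrt\nu$. Altogether,
\begin{equation}\label{eq:couple}
\Pr\Big(\max_x|W_x-G_x|>10t^2/\sqrt\nu\Big)\le1/\nu .
\end{equation}
Up to an error $1/\nu$, therefore, $\Pr(W\in A)$ lies between the probabilities that $G$ falls in $A$ shrunk and in $A$ enlarged by $11t^2/\sqrt\nu$. Proposition~\ref{prop:main} replaces each of these by its Gaussian measure at a cost of $\sqrt{B/2}$. Nazarov's inequality completes the proof. \qed

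\subsection{Proof of Proposition~\ref{prop:two}}

Replace $\delta$ by $\delta\one\{T\in\mathcal A\}$. This changes no risk set and no count at an age in $\mathcal A$, and it makes both hazards zero at all other ages. We may thus take $\mathcal A=\{1,\dots,d\}$ in proving the displayed bound. Each $\tilde V_x$ is uniform given $(N_x^a,N_x^b,D_x^+)$, by the argument for Proposition~\ref{prop:main}(i).

For the second term of the minimum, let $\mathcal F_x$ now contain the past of both bands. Given the sizes of the risk sets, the randomized map from $(D_x^a,D_x^b)$ to $\tilde V_x$ sends the product of the two binomial distributions to the uniform distribution. The two counts are independent given $\mathcal F_x$. By data processing, $\KL(\tilde V_x\mid\mathcal F_x)$ is at most the sum of the two corresponding terms of \eqref{eq:forward}. Sum over $x$.

If no loan enters after the first age of the original set $\mathcal A$, replace every $Y$ by $1$. The tested risk sets are unchanged and every $\eta$ becomes zero. This proves the final assertion.

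For the first term of the minimum, assume that all $\lambda_x<1$. We apply Lemma~\ref{lem:inv} with $K=D^a=(D^a_1,\dots,D^a_d)$. In each band, first draw the vector of event counts. Independently, draw an i.i.d.\ list of records conditional on each $E_x$, and one conditional on $\{\delta=0\}$. Form the sample from initial segments of these lists. Let $\Omega$ consist of all the lists and the vector $D^+=D^a+D^b$. Then $H(K\mid\Omega)=H(D^a\mid D^+)$.

For fixed $\Omega$, the count $S_x^a=N^a_x-D^a_x$ is a nondecreasing function of $(K_y)_{y>x}$ and $n_a-|K|$. Likewise, $S_x^b$ is a nondecreasing function of $(D_y^+-K_y)_{y>x}$ and $n_b-|D^+|+|K|$. For $k,k'$ as in condition (a), it follows that
\begin{equation}\label{eq:Sab}
S_x^a(k)\le S_x^a(k'),\qquad S_x^b(k)\ge S_x^b(k').
\end{equation}

Let $q(v;u,u',D)$ be the $v$-quantile of the number of $a$-loans among the first $D$ in a random ordering of $u$ $a$-loans and $u'$ $b$-loans. Inserting an $a$-loan cannot lower this number, and inserting a $b$-loan cannot raise it. Relabeling $j$ of the $b$-loans as $a$-loans raises it by between $0$ and $j$. It rises by exactly $j$ with probability $(D)_j/(u+u')_j$, where $(\cdot)_j$ is the falling factorial. Define
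\[
h(l)=q(v;\,S_x^a+l,\ S_x^b+D_x^+-l,\ D_x^+),\qquad J_x=\{0\le l\le D_x^+:h(l)=l\}.
\]
By Lemma~\ref{lem:quant}, $h(l)-l$ has increments in $\{-1,0\}$. It is nonnegative at $l=0$ and nonpositive at $l=D_x^+$. So $J_x$ is a nonempty interval, with endpoints $\min\{l:h(l)\le l\}$ and $\max\{l:h(l)\ge l\}$. Neither endpoint decreases when $h$ increases pointwise, so \eqref{eq:Sab} gives condition (a). Condition (b) holds with $\beta_x$ the hypergeometric probability of $D_x^a$.

If $D_x^a+j\in J_x$ at $v=\tilde V_x$, then $-N_x^a\le j\le N_x^b$ and
\[
q(\tilde V_x;N_x^a+j,N_x^b-j,D_x^+)-q(\tilde V_x;N_x^a,N_x^b,D_x^+)=j .
\]
For $j\ne0$, Lemma~\ref{lem:quant} bounds the probability of this equality, given $(N_x^a,N_x^b,D_x^+)$, by $(D_x^+)_{|j|}/(N_x^a+N_x^b)_{|j|}$. Given $(N_x^a,N_x^b)$, the total $D_x^+$ is binomial, so this ratio has mean $\lambda_x^{|j|}$. Hence $\E\ell_x\le(1+\lambda_x)/(1-\lambda_x)$.

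It remains to compare the entropy terms. By independence of the bands and \eqref{eq:entropy},
\begin{align*}
\E\log(1/\beta_x)&=H(D_x^a\mid N_x^a)+H(D_x^b\mid N_x^b)-H(D_x^+\mid N_x^a,N_x^b),\\
H(D^a\mid D^+)&=H(D^a)+H(D^b)-H(D^+)\\
&\ge\sum_x\big\{H(D_x^a\mid N_x^a)+H(D_x^b\mid N_x^b)-H(D_x^+)\big\}.
\end{align*}
Therefore,
\[
\sum_x\E\log\frac1{\beta_x}-H(K\mid\Omega)\le\sum_xI(D_x^+;N_x^a,N_x^b)\le\sum_x\big\{I(D_x^a;N_x^a)+I(D_x^b;N_x^b)\big\}.
\]
Terms with $\lambda_x=0$ vanish. For the others, apply Lemma~\ref{lem:het} to all the loans of one band, with $\pi_j=\lambda_x\one\{\text{loan $j$ is in }R_x\}$. Here $\eta^2=\lambda_x(1-U_x)/(1-\lambda_xU_x)\le\lambda_x$, so $I(D_x;N_x)\le-\log(1-\lambda_x)$ in each band. Since $\KL(\tilde V)\le\KL(\tilde V\mid\Omega)$, Lemma~\ref{lem:inv} and Jensen's inequality give the result. \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}

\noindent\emph{(i)} Let $\psi_x=\one_{E_x}-\lambda_x\one_{R_x}$, which has mean zero and variance $U_x\lambda_x(1-\lambda_x)$. The difference $D_x-\lambda_xN_x$ is the sum of $\psi_x$ over the loans. By the central limit theorem and Slutsky's theorem, $W$ converges to $N(0,\Gamma)$, where $\Gamma$ is the correlation matrix of $\psi$. By \eqref{eq:couple}, so does $G$.

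Let $x<y$. Wherever $\psi_y\ne0$ we have $T>x$, and so
\begin{equation}\label{eq:cov}
\E\psi_x\psi_y=-\lambda_x\E\big[\one\{Y\le x\}\psi_y\big]
=-\lambda_x\sum_{u\le x}\Pr(R_y,\,Y=u)\{\lambda_y(u)-\lambda_y\}.
\end{equation}
Quasi-independence thus gives $\Gamma=\mathbf I_d$. Conversely, if $\Gamma=\mathbf I_d$, the sum in \eqref{eq:cov} vanishes for all $x<y$. It also vanishes for $x=y$, because $\E\psi_y=0$. Taking differences in $x$ gives $\eta_y=0$.

The determinant of $\Gamma$ is the product over $x$ of the squared $L^2$ distance from $\psi_x$ to the span of $\{\psi_y:y>x\}$, divided by $\E\psi_x^2$. For $x\ge m$ this factor is $1$, by \eqref{eq:cov}. For $x<m$, every later $\psi_y$ vanishes on $E_x$, where $\psi_x=1-\lambda_x$. The squared distance is then at least $U_x\lambda_x(1-\lambda_x)^2$, and the factor is at least $1-\lambda_x$.

\medskip\noindent\emph{(ii)} The upper bounds follow from Proposition~\ref{prop:main}, because $B_1\le2\log(1/\Pi)$ always and $B_1\le4L$ when $L\le1/2$.

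For the lower bounds, take $d=m$ and $0<q<1$. Give the records the following weights, normalized to sum to one:
\begin{equation}\label{eq:example}
(1,m,1):\ 1,\qquad (x,x,1):\ \frac{\lambda_x}{1-\lambda_x}\quad(x<m),\qquad (m,m,0):\ \frac{1-q}q .
\end{equation}
The hazards are $\lambda_1,\dots,\lambda_{m-1},q$. Only the first record lies in more than one risk set. Hence $\Gamma_{xy}=u_xu_y$ for $x\ne y$, where $u_x=-\sqrt{\lambda_x}$ for $x<m$ and $u_m=\sqrt{1-q}$. The matrix determinant lemma gives
\[
\det\Gamma=\prod_{x\le m}(1-u_x^2)\,\Big(1+\sum_{x\le m}\frac{u_x^2}{1-u_x^2}\Big)
=\Pi\,\Big(1+q\sum_{x<m}\frac{\lambda_x}{1-\lambda_x}\Big).
\]
Relative entropy is lower semicontinuous under weak convergence, so (i) implies $\liminf_n\KL(V)\ge-\frac12\log\det\Gamma$. Let $q\to0$.

For total variation, put $\bar G=\sum_{x<m}\sqrt{\lambda_x/L}\,G_x$. Under $N(0,\Gamma)$, its variance is at most $1+L$ and its covariance with $G_m$ is $-\sqrt{L(1-q)}$. Two centered jointly normal variables with correlation $-\rho$ have opposite signs with probability $\frac12+\frac1\pi\arcsin\rho$. Under $N(0,\mathbf I_d)$, the event $\{\bar GG_m<0\}$ has probability $\frac12$. Letting $n\to\infty$ and then $q\to0$,
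\[
\sup\TV(V)\ge\frac1\pi\arcsin\sqrt{\frac L{1+L}}=\frac1\pi\arctan\sqrt L\ge\frac14\min(1,\sqrt L).
\]

\medskip\noindent\emph{(iii)} For an integer $r>L$, use \eqref{eq:example} with $m=r+1$, $\lambda_x=L/r$, $q=1/2$ and $n=r$. Put $w=\lambda_x/(1-\lambda_x)$, so that $rw\ge L$. The sample consists of one copy of each record $(x,x,1)$, $x\le r$, with probability
\[
r!\Big(\frac w{2+rw}\Big)^r\ge c_L^r,\qquad c_L=\frac L{e(2+L)}.
\]
In that case $N_x=D_x=1$ for all $x\le r$. So $V$ lies in the set $A=\{v:v_x>1-L/r\text{ for all }x\le r\}$, which has volume $(L/r)^r$. By H\"older's inequality,
\[
\int g^\alpha\ge\frac{\Pr(V\in A)^\alpha}{(L/r)^{r(\alpha-1)}}\ge\big\{c_L^\alpha(r/L)^{\alpha-1}\big\}^r ,
\]
which tends to infinity with $r$. \qed

\end{document}
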